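\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}

\title{Optimal large deviations rates for stochastic first-order methods with strongly convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large deviations analysis describes the reliability of a stochastic optimization method by a rate function. We ask how large this function can be made by any method that queries noisy gradients of a smooth, strongly convex cost $f$. With Gaussian noise of variance $\sigma^2$, no consistent method exceeds $\|\nabla f(x)\|^2/(2\sigma^2)$. Empirical risk minimization attains this benchmark, while stochastic gradient descent with the classical step-sizes misses it by a factor of the order of the condition number $\kappa$. We show that the smallest factor a first-order method can achieve is $(\log\kappa)^{2/3}$, up to a factor of order $(\log\log\kappa)^{2/3}$, in every dimension $d\ge\log\kappa$. A single method attains this for all costs and all closed error sets, under sub-Gaussian noise that may depend on the iterate. The converse holds for all adaptive randomized methods, even when they are tuned to one event $\{\|\nabla f(X_k)\|\ge\epsilon\}$. Thus first-order methods, which match empirical risk minimization at the scale of the central limit theorem, cannot match its rare event exponents within any constant factor.
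\end{abstract}

\section{Introduction}

Large deviations theory measures how quickly the probability of a rare event vanishes as more data are used \citep{DZ}. Let $X_k\in\R^d$ be an estimate of a point $x^\star$ computed from $k$ observations, and let $B$ be a set away from $x^\star$. In regular situations,
\begin{equation}\label{eq:intro}
\PP(X_k\in B)=\exp\Big(-k\inf_{x\in B}I(x)+o(k)\Big).
\end{equation}
The \emph{rate function} $I$ is the same for all sets $B$. It therefore describes the estimate under every error criterion and at every tolerance, and a larger rate function means a more reliable estimate.

In this paper, $x^\star$ minimizes an $L$-smooth, $\mu$-strongly convex function $f$, and the observations are noisy gradients. \citet{BJK} studied \eqref{eq:intro} in this setting for stochastic gradient descent (SGD) with step-sizes $a/k$, $a\mu>1$. They proved a large deviations upper bound for general costs and found the exact rate function for quadratic ones. Their formula shows how curvature and noise together determine rare event probabilities. It also raises a design question: \emph{what is the best rate function that a stochastic first-order method can have?}

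There is a natural benchmark. When the noise is $\mathcal N(0,\sigma^2I)$, the argument of \citet{Bahadur} shows that no consistent method can do better than
\begin{equation}\label{eq:J}
J_f(x)=\frac{\|\nabla f(x)\|^2}{2\sigma^2},
\end{equation}
and empirical risk minimization (ERM) has exactly this rate function. In the directions of highest curvature, the rate function of SGD is smaller than $J_f$ by a factor of at least $\kappa/2$, where $\kappa=L/\mu$. The analogous defect in the asymptotic covariance is removed completely by averaging \citep{PJ}. One might expect that a well designed method removes it from the rate function as well.

\textbf{Contributions}. We show that the loss can be reduced to a small power of $\log\kappa$, but no further. Let $\Gamma^\star(\kappa,d)$ be the smallest factor $\Gamma$ such that some first-order method satisfies the large deviations upper bound with rate function $J_f/\Gamma$ for every $f$. For large $\kappa$ and all $d\ge\log\kappa$, we prove that
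\begin{equation}\label{eq:main-intro}
\frac1C\Big(\frac{\log\kappa}{\log\log\kappa}\Big)^{2/3}\le\Gamma^\star(\kappa,d)\le C\,(\log\kappa\,\log\log\kappa)^{2/3},
\end{equation}
with a universal constant $C$. The upper bound holds in every dimension, and the method behind it uses neither the noise level nor the error set. The lower bound already holds for the event $\{\|\nabla f(X_k)\|\ge\epsilon\}$, with $\epsilon$ known to the method. Consequently, as $\beta\to0$, the optimal number of gradients needed to guarantee $\|\nabla f(X_k)\|<\epsilon$ with probability $1-\beta$ is
\begin{equation}\label{eq:complexity}
(\log\kappa)^{2/3+o(1)}\,\frac{\sigma^2}{\epsilon^2}\,\log\frac1\beta ,
\end{equation}
where $o(1)$ refers to $\kappa\to\infty$.

Our results are related to large deviations studies of particular algorithms. Besides \citet{BJK}, these include sample path principles for stochastic approximation \citep{Hult}, the long-run distribution of constant step-size SGD \citep{Azizian}, and tail bounds for nonlinear and non-convex SGD \citep{Armacki24,Armacki26}. The closest work in aim is that of \citet{vanParys}, who optimizes a failure exponent over all methods. For the function value gap on Lipschitz convex functions, he finds the exact worst-case exponent, and he relates the problem to gradient errors chosen by an adversary with bounded energy. We use the same link with adversarial errors. Our question concerns the whole rate function of each individual cost, including error sets such as $\{\|\nabla f\|\ge\epsilon\}$, whose complements need not be convex.

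The paper is also related to work on making gradients small. Recursive regularization \citep{AZ,Foster} gives $\EE\|\nabla f(X_k)\|\le\epsilon$ with a noise term of order $\epsilon^{-2}\log^3\kappa$ in the complexity, and \citet{Foster} show that one logarithm is necessary in expectation. That lower bound does not constrain the exponent in \eqref{eq:intro}; indeed, the coefficient in \eqref{eq:complexity} is smaller than one logarithm. Proximal steps with geometrically increasing weights were used by \citet{Davis} to obtain high confidence at a cost polylogarithmic in $\kappa$, and by \citet{FKT} in private optimization. Such schemes divide the budget among logarithmically many successive scales. We borrow their geometric sequence of proximal problems, but nest it inside itself, so that each gradient is used at many scales.

Finally, we use two ideas from fixed-budget bandit problems. Our method produces a list of candidates and then selects one, as in \citet{GL}, and the selection is the successive halving rule of \citet{KKS}. In the converse, an adversary makes a region look gradually worse as the logarithm of the number of queries in it grows. This idea comes from \citet{GS}, who proved that selection among infinitely many arms costs a squared logarithm in the exponent. The new difficulty here is that all answers must be explained by one convex function, while the method is free to move away from any point that looks bad.

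Section~\ref{sec:setup} gives the setup and preliminaries, and Section~\ref{sec:main} states the main results. Section~\ref{sec:converse} proves the converse. Section~\ref{sec:list} proves the lemma on which the method rests, and Section~\ref{sec:concl} concludes. The appendices contain the remaining proofs.

\section{Setup and preliminaries}\label{sec:setup}

We consider the problem $\min_{x\in\R^d}f(x)$, with solution $x^\star$.

\begin{assumption}\label{ass:f}
The function $f$ is twice differentiable, $L$-smooth and $\mu$-strongly convex, with $0<\mu\le L$.
\end{assumption}

Given a budget $k$, a \emph{method} queries points $x_1,\dots,x_k$, receives the answers $\nabla f(x_t)-Z_t$, and returns a point $X_k$. Each query, and the output, is an arbitrary measurable function of the earlier answers and of an independent random seed. These functions may depend on $k,d,\mu,L$ and $\sigma$.

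\begin{assumption}[Sub-Gaussian noise]\label{ass:noise}
Let $\mathcal F_t$ be generated by the seed and the first $t$ answers. For all $t$ and $\zeta\in\R^d$,
$\EE[\exp(\zeta^\top Z_t)\mid\mathcal F_{t-1}]\le\exp(\sigma^2\|\zeta\|^2/2)$.
\end{assumption}

This covers the iterate-dependent sub-Gaussian noise of \citet{BJK}. By \emph{Gaussian noise} we mean that the $Z_t$ are independent $\mathcal N(0,\sigma^2I)$ vectors; the law of the run is then denoted by $\PP_f$. Throughout,
\[
m=\lceil\log_2\kappa\rceil+3 .
\]
The letter $C$ denotes universal constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

\subsection{Two deterministic recursions}

The following facts about inexact gradient and proximal steps are elementary. All results of this section are proved in Appendix~A.

\begin{lemma}\label{lem:gd}
Let $\Phi$ be convex and $\rho$-smooth, with minimizer $s$. If $c_{i+1}=c_i-(\nabla\Phi(c_i)-\zeta_i)/\rho$ for arbitrary vectors $\zeta_i$, then
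\[
\frac1T\sum_{i=1}^T\|\nabla\Phi(c_i)\|^2\le\frac1T\sum_{i=1}^T\|\zeta_i\|^2+\frac{\rho^2\|c_1-s\|^2}{T}.
\]
\end{lemma}

\begin{lemma}\label{lem:prox}
Let $\Phi$ be convex and differentiable, let $\gamma>0$, and let $s'$ minimize $\Phi+\frac\gamma2\|\cdot-u\|^2$. For every $s\in\R^d$,
\[
\|\nabla\Phi(s')\|^2\le\|\nabla\Phi(s)\|^2+\gamma^2\|u-s\|^2 .
\]
\end{lemma}

\subsection{Large deviations preliminaries}

We first record why \eqref{eq:J} is the right benchmark. The result is an instance of the classical theory of \citet{Bahadur}.

\begin{proposition}\label{prop:bench}
Let the noise be Gaussian.
\begin{enumerate}
\item If a method satisfies $X_k\to x^\star$ in probability for every $f$ obeying Assumption~\ref{ass:f}, then for every such $f$ and every open set $B$,
$\liminf_k\frac1k\log\PP_f(X_k\in B)\ge-\inf_BJ_f$.
\item The minimizer of the empirical risk $\frac1k\sum_{t\le k}(f(x)-Z_t^\top x)$ satisfies the large deviations principle with rate function $J_f$.
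\end{enumerate}
\end{proposition}

ERM is not a method in our sense. It sees each sampled loss at all points, whereas a method sees its gradient at one point.

\begin{definition}[Loss factor]\label{def:loss}
A method has loss factor at most $\Gamma$ if, under Assumptions~\ref{ass:f} and~\ref{ass:noise}, for every $f$, every noise law and every closed set $B\subseteq\R^d$,
\begin{equation}\label{eq:loss}
\limsup_{k\to\infty}\frac1k\log\PP(X_k\in B)\le-\frac1\Gamma\inf_{x\in B}J_f(x).
\end{equation}
We denote by $\Gamma^\star(\kappa,d)$ the infimum of such $\Gamma$ over all methods.
\end{definition}

By rescaling, $\Gamma^\star$ depends on $\mu,L,\sigma$ only through $\kappa$.

\subsection{Key technical lemma}

The next lemma reduces the converse to a deterministic game. An adversary answers the queries one at a time, and names the function only after seeing the output.

\begin{lemma}\label{lem:game}
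Let $\mathcal G$ be a finite family of functions, and let $\theta_t=\theta_t(x_1,\dots,x_t)\in\R^d$, $t\le k$, be measurable maps. Suppose that for all points $x_1,\dots,x_k,\hat x$ there is an $f\in\mathcal G$ with
\begin{equation}\label{eq:game}
\|\nabla f(\hat x)\|\ge\epsilon
\qquad\text{and}\qquad
\sum_{t=1}^k\|\nabla f(x_t)-\theta_t\|^2\le kb .
\end{equation}
Then every method satisfies $\max_{f\in\mathcal G}\PP_f(\|\nabla f(X_k)\|\ge\epsilon)\ge|\mathcal G|^{-2}e^{-kb/\sigma^2}$.
\end{lemma}

\section{Large deviations rates for first-order methods}\label{sec:main}

\subsection{A short list of nearly stationary points}

Our method is assembled from \emph{weighted procedures}. Such a procedure is deterministic and makes a fixed finite number of queries. The queries carry positive weights, which are fixed in advance and sum to one. A query at $x$ returns $\nabla f(x)-z$, where the error $z$ is arbitrary. We write $\av{\cdot}$ for the weighted average over the queries, so that $\av{\|z\|^2}$ is the mean energy of the errors. In the final method, each query becomes a mini-batch of size proportional to its weight.

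The main step is a trade-off between the length of a list of candidates and its average quality.

\begin{lemma}\label{lem:list}
For every integer $2\le p\le m$ there is a weighted procedure, depending only on $p,\mu,L$, with the following property. Started from any point $c$, for any $f$ obeying Assumption~\ref{ass:f} and any errors, it returns points $v_1,\dots,v_N$, where $N=2^H$ for an integer $1\le H\lesssim(m/p)\log m$, such that
\[
\frac1N\sum_{i=1}^N\|\nabla f(v_i)\|^2\lesssim p\,\av{\|z\|^2}+\mu^2\|c-x^\star\|^2 .
\]
\end{lemma}

The proof is given in Section~\ref{sec:list}. We cannot simply average the list, because $\|\nabla f\|$ is not convex. Nor can we return a random entry, because a bad entry would be drawn with a probability that does not decay in $k$. We select an entry by successive halving.

\begin{lemma}\label{lem:select}
There is a weighted procedure that, given $v_1,\dots,v_N$ with $N=2^H$, returns an entry $v$ such that
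\[
\|\nabla f(v)\|^2\le\frac2N\sum_{i=1}^N\|\nabla f(v_i)\|^2+12H^2\av{\|z\|^2}.
\]
\end{lemma}

\subsection{Main result: the optimal loss factor}

Combining the two lemmas, with $p$ of order $(m\log m)^{2/3}$, gives the first theorem. It is proved, together with Lemma~\ref{lem:select}, in Appendix~B.

\begin{theorem}\label{thm:upper}
For all $d,\mu,L$ there is a deterministic method, not depending on $\sigma$, with loss factor at most $C(m\log m)^{2/3}$.
\end{theorem}

The second theorem shows that the power $2/3$ cannot be improved. It is valid for every budget.

\begin{theorem}\label{thm:lower}
Let $\nu=\min\{d,\,m/\log m\}$ and $\epsilon>0$. There is a finite family $\mathcal G$ of $C^\infty$ functions, each obeying Assumption~\ref{ass:f} and $\|\nabla f(0)\|\le C\epsilon$, such that under Gaussian noise, for every $\sigma>0$, every $k$ and every method,
\[
\max_{f\in\mathcal G}\PP_f\big(\|\nabla f(X_k)\|\ge\epsilon\big)\ge\frac1{|\mathcal G|^2}\exp\Big(-\frac{Ck\epsilon^2}{\sigma^2\nu^{2/3}}\Big).
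\]
\end{theorem}

\begin{corollary}\label{cor:main}
For all $\kappa\ge1$ and $d\ge1$,
\[
\min\{d,\,m/\log m\}^{2/3}\lesssim\Gamma^\star(\kappa,d)\lesssim(m\log m)^{2/3}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply \eqref{eq:loss} to $B=\{\|\nabla f\|\ge\epsilon\}$ for each $f\in\mathcal G$. Since $\mathcal G$ is finite and does not depend on $k$, Theorem~\ref{thm:lower} gives $\epsilon^2/(2\sigma^2\Gamma)\le C\epsilon^2/(\sigma^2\nu^{2/3})$.
\end{proof}

\subsection{Discussions and interpretations}

\subsubsection{Comparison with the rate of SGD}
Let $f(x)=\frac12\sum_i\rho_i(x^{(i)})^2$, where $x^{(i)}$ is the $i$-th coordinate and the $\rho_i$ range from $\mu$ to $L$. For Gaussian noise, \citet[Theorem~2 and Section~4]{BJK} show that SGD with step-sizes $a/k$, $a\mu>1$, has the rate function
\[
I(x)=\sum_i\frac{(2a\rho_i-1)(x^{(i)})^2}{2a^2\sigma^2}.
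\]
On the axis with curvature $L$ we have $I/J_f=(2aL-1)/(aL)^2<2/\kappa$. For the event $\{\|\nabla f(X_k)\|\ge\epsilon\}$, Theorem~\ref{thm:upper} therefore improves the exponent of SGD by a factor of order at least $\kappa/(m\log m)^{2/3}$.

\subsubsection{The power $2/3$}
There are about $m$ curvature scales between $\mu$ and $L$. Passing through them one after another costs a factor $m$. Lemma~\ref{lem:list} reduces this to $p$, by letting each query serve about $m/p$ scales. In exchange, the queries are spread over $\exp(\widetilde O(m/p))$ locations, and choosing one of them costs $\widetilde O((m/p)^2)$. The sum $p+(m/p)^2$ is smallest for $p$ of order $m^{2/3}$. The same balance appears in the converse, in \eqref{eq:energy} below.

\subsubsection{High confidence complexity}
The proof of Theorem~\ref{thm:upper} gives a bound that is uniform over costs with $\|x^\star\|\le R$. The functions in Theorem~\ref{thm:lower} have $\|x^\star\|\le C\epsilon/\mu$. For any fixed $R\ge C\epsilon/\mu$ and $d\ge m/\log m$, the two theorems thus give \eqref{eq:complexity}.

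\begin{remark}
The same law holds for $L$-smooth convex functions with a minimizer of norm at most $R$, with $LR/\epsilon$ in place of $\kappa$. For the converse, take $\mu=C\epsilon/R$. For the method, apply Theorem~\ref{thm:upper} to $\tilde f=f+\frac\mu2\|\cdot\|^2$ with $\mu=\epsilon/(2R)$. The minimizer of $\tilde f$ has norm at most $R$, so $\|\nabla f(x)\|\le2\|\nabla\tilde f(x)\|+\epsilon/2$.
\end{remark}

\section{Gaussian noise: proof of Theorem~\ref{thm:lower}}\label{sec:converse}

We verify the hypothesis of Lemma~\ref{lem:game} with $b\lesssim\epsilon^2\nu^{-2/3}$. If $\nu$ is below a universal constant, it suffices to take $\theta_t=\mu x_t$ and the two functions $\frac\mu2\|x\|^2\pm\epsilon x^{(1)}$. We may therefore assume that
\[
n=\min\{d,\lfloor m/(8\log m)\rfloor\}
\]
exceeds a large universal constant. Then $n\ge\nu/16$ and $n^{4n}\le e^{m/2}\le\kappa$. Set
\[
M=n^2,\qquad r=\frac{10}M,\qquad H=n^{1/3},\qquad u=ke^{-H},\qquad\alpha=\frac{\alpha_0}n,
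\]
where $\alpha_0>0$ is a small universal constant. Note that $rH=o(\alpha)$ as $n\to\infty$. We first treat $\epsilon=\alpha\sqrt n/8$ and rescale at the end.

The adversary starts from a quadratic with $n$ well separated curvatures. Wherever queries accumulate at scale $l$, it tilts the $l$-th coordinate of the gradient away from zero.

\subsection{The family of functions}

Let $h_j=2\mu M^{2(j-1)}$ for $j\le n$, and $h_j=2\mu$ for $j>n$. Define a quadratic and, for each \emph{level} $l\le n$, a seminorm:
\[
q(x)=\frac12\sum_{j=1}^dh_j(x^{(j)})^2,\qquad|x|_l=\Big(\sum_{j\le l}h_lh_j(x^{(j)})^2\Big)^{1/2}.
\]
Directly from the definition,
\begin{equation}\label{eq:seminorm}
|x|_{l+1}\ge M|x|_l,\qquad h_j|x^{(j)}|\le M^{j-l}|x|_l\ \ (j\le l),\qquad|x|_l\le M^n\|\nabla q(x)\|.
\end{equation}
Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. The \emph{bump} of level $l$ with center $c$ is
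\[
\psi_{l,c}(x)=(x^{(l)}-c^{(l)})\,\chi(|x-c|_l^2).
\]
With $e_l$ the $l$-th unit vector, it has the following properties.
\begin{enumerate}
\item[(B1)] It vanishes where $|x-c|_l\ge1$, and its gradient is $e_l$ where $|x-c|_l\le1/2$.
\item[(B2)] $|\partial_j\psi_{l,c}|\le CM^{j-l}$ for $j\le l$, and $\partial_j\psi_{l,c}=0$ for $j>l$.
\item[(B3)] $-C\nabla^2q\preceq\nabla^2\psi_{l,c}\preceq C\nabla^2q$.
\end{enumerate}
To see (B2) and (B3), put $\xi^{(j)}=\sqrt{h_lh_j}\,(x^{(j)}-c^{(j)})$ for $j\le l$. Then $\psi_{l,c}=h_l^{-1}\xi^{(l)}\chi(\|\xi\|^2)$, and the gradient and Hessian of $\xi\mapsto\xi^{(l)}\chi(\|\xi\|^2)$ are bounded in norm by a universal constant.

We use functions $f=q+g_1+\dots+g_n$, where $g_l$ is a linear combination of level $l$ bumps whose centers are more than $2$ apart in $|\cdot|_l$. The coefficients have absolute value at most $\alpha$ for $l<n$, and at most $\alpha\sqrt n$ for $l=n$. At any point, at most one bump per level is active. By (B3), a small enough $\alpha_0$ ensures that $\frac12\nabla^2q\preceq\nabla^2f\preceq\frac32\nabla^2q$. Since $3M^{2n-2}\le\kappa$, every such $f$ obeys Assumption~\ref{ass:f}. By (B2),
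\begin{equation}\label{eq:pert}
\sup_x\|\nabla f(x)-\nabla q(x)\|\lesssim\alpha\sqrt n .
\end{equation}

\subsection{Clusters of queries}

Fix a sequence $x_1,\dots,x_k$ and let
\[
N^l_t(x,\rho)=\#\{s\le t:\ |x_s-x|_l\le\rho\}.
\]
By \eqref{eq:seminorm},
\begin{equation}\label{eq:nest}
N_t^{l+1}(x,5)\le N_t^l(x,r/2).
\end{equation}
In this subsection we fix a level $l<n$, measure all distances in $|\cdot|_l$, and drop the index $l$. We call a time $t$
\begin{itemize}
\item \emph{sparse} if $N_t(x_t,4)\le u$;
\item \emph{settled} if it is not sparse and $N_t(x_t,r)\ge\frac45N_t(x_t,4)$;
\item \emph{split} otherwise.
\end{itemize}
The settled times are grouped into clusters as they occur. Suppose $t$ is settled. If the latest member $s$ of some existing cluster satisfies $|x_s-x_t|\le2r$, then $t$ joins the oldest such cluster. Otherwise, all existing clusters whose centers are within distance $2$ of $x_t$ are \emph{removed}, and $t$ founds a new cluster with \emph{center} $x_t$. A cluster \emph{survives} if it is never removed. Surviving centers are more than $2$ apart.

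\begin{lemma}\label{lem:cluster}\leavevmode
\begin{enumerate}
\item Each member $t$ of a cluster with center $c$ satisfies $|x_t-c|\le6rH$.
\item The total number of members of removed clusters is at most five times the number of split times.
\item Let $\hat x$ be a point with $N:=N_k(\hat x,r/2)>u$ and $N_k(\hat x,5)\le\frac54N$. Then some surviving center is within distance $8rH$ of $\hat x$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $t$ is settled and $2r<|x-x_t|\le3$, the balls of radius $r$ around $x$ and $x_t$ are disjoint, and both lie within distance $4$ of $x_t$. Hence
\begin{equation}\label{eq:quarter}
N_t(x,r)\le\tfrac14N_t(x_t,r).
\end{equation}

\emph{Part 1.} Let $t_0$ be the founder, and let $t_{i+1}$ be the first member after $t_i$ with $|x_{t_{i+1}}-x_{t_i}|>2r$. Consecutive members are within $2r$ of each other, so this distance is at most $4r$. By \eqref{eq:quarter}, the count $N_{t_i}(x_{t_i},r)$ grows at least fourfold with each $i$. It starts above $\frac45u$ and cannot exceed $k=ue^H$, so $i\le H$. Every member is within $2r$ of some $x_{t_i}$, hence within $4rH+2r\le6rH$ of the center.

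We use the following consequence twice.
\begin{quote}
$(\ast)$ Let $\tau$ be the last settled time up to $t$ with $|x_\tau-x|\le3$. If $|x_\tau-x|\le2r$, then after step $t$ the cluster of $\tau$ still exists, and $\tau$ is its latest member.
\end{quote}
Indeed, the next member would be within $4r$ of $x$, and a query that removes the cluster would be within $2+6rH+2r\le3$ of $x$. Both contradict the choice of $\tau$.

\emph{Part 2.} Suppose that $t$ removes at least one cluster, and put $N=N_t(x_t,r)$. By part 1, the removed members are within distance $3$ of $x_t$, so there are at most $\frac54N$ of them. Let $\tau<t$ be the last settled time with $|x_\tau-x_t|\le3$. As $t$ joined no cluster, $(\ast)$ gives $|x_\tau-x_t|>2r$. Applying \eqref{eq:quarter} at $\tau$ and at $t$,
\[
N_\tau(x_t,r)\le\tfrac14N_\tau(x_\tau,r)\le\tfrac14N_t(x_\tau,r)\le\tfrac1{16}N .
\]
Since $N_\tau(x_\tau,r)\ge\max\{1,\frac45u\}$, this also gives $N\ge4$ and $u\le\frac5{16}N$.

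Consider the $N$ times counted by $N_t(x_t,r)$. At most $N/16$ of them are at or before $\tau$, and one is $t$ itself. At most $u$ are sparse, since the $i$-th of them, say $s$, has $N_s(x_s,4)\ge i$. The others are split, by the choice of $\tau$, and there are at least $N/4$ of them. Charge the removed members to these split times.

No split time $s$ is charged by two times $t<t'$. If it were, then $|x_t-x_{t'}|\le2r$. The time $\tau'$ associated with $t'$ would satisfy $\tau'\ge t>s$, whereas $t'$ only charges times after $\tau'$.

\emph{Part 3.} Let $t$ be the last time with $|x_t-\hat x|\le r/2$. It is settled, because $N_t(x_t,r)\ge N>u$ and $N_t(x_t,4)\le\frac54N$. Let $\tau\ge t$ be the last settled time with $|x_\tau-\hat x|\le3$. If $|x_\tau-\hat x|>2r$, then \eqref{eq:quarter} gives $N_\tau(x_\tau,r)\ge4N$, which contradicts $N_k(\hat x,5)\le\frac54N$. Thus $|x_\tau-\hat x|\le2r$, and the cluster of $\tau$ survives by $(\ast)$. Part 1 completes the proof.
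\end{proof}

\subsection{The answers and their error}

Give a level $l$ cluster with center $c$ the sign $\varsigma_c=1$ if $c^{(l)}\ge0$, and $\varsigma_c=-1$ otherwise. As an exception, put $\varsigma_c=0$ if $|c|_l>M^n+1$. Define the amplitude
\[
A(y)=\frac1H\max\{0,\log(y/u)\}\in[0,1],\qquad1\le y\le k .
\]
If $t$ belongs to a level $l$ cluster with center $c$, set $a_{l,t}=\alpha\varsigma_cA(N_t^l(c,1))$. Otherwise set $a_{l,t}=0$. The adversary answers
\[
\theta_t=\nabla q(x_t)+\sum_{l<n}a_{l,t}e_l ,
\]
which is a measurable function of $x_1,\dots,x_t$. After the last query it forms
\[
f_0=q+\sum_{l<n}g_l,\qquad g_l=\sum_{c}\alpha\varsigma_cA(N_k^l(c,1))\,\psi_{l,c},
\]
where $c$ runs over the surviving centers of level $l$. We claim that
\begin{equation}\label{eq:energy}
\sum_{t=1}^k\|\nabla f_0(x_t)-\theta_t\|^2\lesssim k\alpha^2\Big(H+\frac n{H^2}\Big)=2k\alpha^2n^{1/3}.
\end{equation}

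Put $b_{l,t}=1$ if, at level $l$, the time $t$ is split or belongs to a removed cluster. For any other $t$, put
\[
b_{l,t}=A(N^l_k(c,1))-A(N^l_t(c,1))
\]
if $|x_t-c|_l\le1$ for a surviving center $c$, and $b_{l,t}=0$ if there is no such center. The $j$-th coordinate of $\nabla g_l(x_t)-a_{l,t}e_l$ vanishes for $j>l$, and for $j\le l$ its absolute value is at most $C\alpha b_{l,t}M^{j-l}$. For split times and members of removed clusters, this follows from (B2). For members of surviving clusters, it follows from (B1) and part 1 of Lemma~\ref{lem:cluster}. For a sparse time within distance $1$ of $c$, it follows from (B2), because $N_t^l(c,1)\le N_t^l(x_t,4)\le u$ and so $A(N_t^l(c,1))=0$. For the other sparse times the vector is zero. Summing over $l$ and using the Cauchy--Schwarz inequality with the weights $M^{j-l}$, we get
\[
\|\nabla f_0(x_t)-\theta_t\|^2\lesssim\alpha^2\sum_{l<n}b_{l,t}^2 .
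\]

If $t$ is split at level $l$, then $N_t^l(x_t,4)>u$ and, by \eqref{eq:nest}, $N_t^{l+1}(x_t,4)\le\frac45N_t^l(x_t,4)$. These counts are nonincreasing in $l$ and at most $ue^H$. Hence each time is split at no more than $CH$ levels. By part 2 of Lemma~\ref{lem:cluster}, split times and removed members together contribute at most $CkH$ to $\sum_{l,t}b_{l,t}^2$.

For the other terms, fix a surviving center $c$ of level $l$ and let $N=N_k^l(c,1)$. The queries within distance $1$ of $c$ have distinct values of $N_t^l(c,1)$. They contribute at most
\[
\frac1{H^2}\sum_{i=1}^N\log^2\frac Ni\le\frac N{H^2}\int_0^1\log^2y\,dy=\frac{2N}{H^2}.
\]
The balls around surviving centers are disjoint, so each level contributes at most $2k/H^2$. This proves \eqref{eq:energy}.

\subsection{The gradient at the output}

Given $\hat x$, we now choose $f$ so that $\|\nabla f(\hat x)\|\ge\alpha\sqrt n/6$ and \eqref{eq:energy} holds with $f$ in place of $f_0$. If $\|\nabla q(\hat x)\|>1$, then $f=f_0$ will do, by \eqref{eq:pert} and $\alpha\sqrt n=o(1)$. Assume therefore that $\|\nabla q(\hat x)\|\le1$, so that $|\hat x|_l\le M^n$ for all $l$.

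\emph{Case 1: $N_k^n(\hat x,5)\le k/n$.} Take $f=f_0\pm\alpha\sqrt n\,\psi_{n,\hat x}$, with the sign for which $|\partial_nf(\hat x)|\ge\alpha\sqrt n$. The new bump changes the gradient by at most $C\alpha\sqrt n$, at no more than $k/n$ queries. So \eqref{eq:energy} still holds.

\emph{Case 2: $N_k^n(\hat x,5)>k/n$.} Take $f=f_0$. By \eqref{eq:nest}, $N_k^l(\hat x,r/2)>k/n>u$ for all $l<n$, and
\[
\prod_{l<n}\frac{N_k^l(\hat x,5)}{N_k^l(\hat x,r/2)}\le\frac{N_k^1(\hat x,5)}{N_k^n(\hat x,5)}\le n .
\]
Each factor is at least $1$, so at most $C\log n$ factors exceed $\frac54$. Part 3 of Lemma~\ref{lem:cluster} therefore applies at no fewer than $n/2$ levels. At such a level $l$, there is a surviving center $c$ with $|c-\hat x|_l\le8rH$. It has $\varsigma_c\ne0$ and $A(N_k^l(c,1))\ge1-(\log n)/H\ge\frac12$. Using $\varsigma_cc^{(l)}\ge0$, \eqref{eq:seminorm}, (B1) and (B2),
\[
\varsigma_c\,\partial_lf(\hat x)=\varsigma_ch_l\hat x^{(l)}+\alpha A(N_k^l(c,1))+\varsigma_c\sum_{l<l'<n}\partial_lg_{l'}(\hat x)\ge-8rH+\frac\alpha2-\frac{C\alpha}M\ge\frac\alpha4 .
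\]
Thus $\|\nabla f(\hat x)\|^2\ge n\alpha^2/32$, as required.

It remains to pass to a finite family. Each surviving center has more than $\frac45u$ queries in its own ball, so there are at most $2e^H$ bumps per level. A level $l$ bump depends only on the first $l$ coordinates of its center, and these lie in a fixed bounded set whenever its coefficient is nonzero. The coefficients are bounded, and $\nabla\psi_{l,c}(x)$ is Lipschitz in $c$, uniformly in $x$. Hence the set of all functions constructed above, over all $k$, all queries and all $\hat x$, is totally bounded for the distance $\sup_x\|\nabla f(x)-\nabla f'(x)\|$. Let $\mathcal G$ be a finite $\alpha$-net contained in this set. Replacing $f$ by a nearest element of $\mathcal G$ gives \eqref{eq:game} with $\epsilon=\alpha\sqrt n/8$ and $b\lesssim\alpha^2n^{1/3}\lesssim\epsilon^2n^{-2/3}$. By \eqref{eq:pert}, $\|\nabla f(0)\|\lesssim\epsilon$.

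Finally, the map $f\mapsto s^2f(\cdot/s)$ preserves Assumption~\ref{ass:f} and multiplies gradients by $s$. Rescaling the queries and answers in the same way gives the claim for every $\epsilon>0$. Lemma~\ref{lem:game} now yields Theorem~\ref{thm:lower}.\qed

\section{Proof of Lemma~\ref{lem:list}}\label{sec:list}

The procedure is a chain of $p$ proximal problems, each solved by gradient descent, in which every gradient is supplied by a recursive call. We compare each call with the objective tilted by that call's own mean error. The call is then affected mainly by the differences between the mean errors of its children. These differences are orthogonal across the depths of the recursion, so the energy of the errors is paid for only once.

\subsection{The procedure}

Let $K=C_1m^2$ and $T=K^3$, where $C_1\ge6$ is a universal integer fixed below. A call $\Solve(F,\lambda,c)$ receives a starting point $c$ and a function $F$ equal to $f$ plus a known quadratic with Hessian $(\lambda-\mu)I$. Thus $F$ is $\lambda$-strongly convex, and a query at $x$ reveals $\nabla F(x)-z$.

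If $\lambda\ge L$, the call is \emph{terminal}. It makes $T$ queries of equal weight, along the recursion $x_1=c$, $x_{i+1}=x_i-(\nabla F(x_i)-z_i)/(2\lambda)$.

Otherwise, set $u_0=c$ and run the following \emph{stages} $j=0,\dots,p-1$.
\begin{enumerate}
\item Put $\lambda_j=2^j\lambda$, $\gamma_j=\lambda_j-\lambda$, $\rho_j=(K-1)\lambda_j$, $F_j=F+\frac{\gamma_j}2\|\cdot-u_j\|^2$, and $c_1=u_j$.
\item For $i=1,\dots,T$, run the \emph{child} $\Solve(F_j+\frac{\rho_j}2\|\cdot-c_i\|^2,\,K\lambda_j,\,c_i)$. Let $y_i$ be the weighted average of $\nabla F_j(x)-z$ over the queries of this child, and set $c_{i+1}=c_i-y_i/\rho_j$.
\item Let $u_{j+1}$ be the weighted average of all points queried in this stage.
\end{enumerate}
The queries of the call are those of its $pT$ children, with their weights divided by $pT$. The whole procedure is $\Solve(f,\mu,c)$. Each nesting at least doubles $\lambda$, so the recursion has depth at most $m$. The shape of the recursion and the weights do not depend on the answers.

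\subsection{Estimates for one call}

Fix a call. Let $\av\cdot$ and $\mathrm{Var}$ denote the weighted mean and total variance over its queries. Put $w=\av z$, let $x_w$ solve $\nabla F(x_w)=w$, and define
\begin{align*}
V&=\mathrm{Var}(z), & E&=\|\av{\nabla F(x)-z}\|^2+\lambda^2\av{\|x-x_w\|^2},\\
Y&=\mathrm{Var}(\nabla f(x)-z), & D&=\lambda^2\|c-x_w\|^2 .
\end{align*}
Note that $Y$ refers to the original cost $f$ in every call. Since $\nabla F(x)-\nabla f(x)-(\lambda-\mu)x$ is constant,
\begin{equation}\label{eq:resid}
\av{\|\nabla F(x)-z\|^2}\le\|\av{\nabla F(x)-z}\|^2+2Y+2\lambda^2\mathrm{Var}(x)\le2E+2Y .
\end{equation}
For a nonterminal call, let $V',E',Y',D'$ be the averages of the same quantities over its children. By the variance decomposition, $v:=V-V'$ is the variance of the children's mean errors. Put
\[
S=pv+\frac pK\,(V'+E'+Y'+D).
\]

\begin{lemma}\label{lem:call}
There is a universal integer $C_0\ge32$, not depending on $C_1$, such that a terminal call satisfies $E+Y\le C_0(V+D/T)$, and a nonterminal call satisfies
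\begin{equation}\label{eq:call}
E\le C_0S,\qquad Y+D'\le Y'+C_0(E'+S).
\end{equation}
\end{lemma}

\begin{proof}
In a terminal call, $F$ is $2\lambda$-smooth. Lemma~\ref{lem:gd}, applied to $F(x)-w^\top x$, gives $U:=\av{\|\nabla F(x)-w\|^2}\le V+4D/T$. Strong convexity gives $\lambda^2\av{\|x-x_w\|^2}\le U$, so $E\le2U$. Up to a constant vector, $\nabla f(x)-z$ equals $(\nabla F(x)-w)-(z-w)-(\lambda-\mu)(x-x_w)$, so $Y\le6U+3V$. This proves the first claim.

Now consider a nonterminal call. Let $s_j$ solve $\nabla F_j(s_j)=w$, and put
\[
G_j=\nabla F(s_j)-w=\gamma_j(u_j-s_j),\qquad\Delta_j=\lambda_j^2\|u_j-s_j\|^2 .
\]
Since $\gamma_0=0$, we have $G_0=0$ and $\Delta_0=D$. We write $\av\cdot_{[j]}$ for the average over stage $j$. Within a fixed stage, we write $\av\cdot_i,w_i,V_i,E_i,Y_i,D_i$ for the quantities of the $i$-th child. Let $b_i$ be the point where the gradient of that child's objective equals $w_i$. For a query of that child, put
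\[
y=\nabla F_j(x)-z,\qquad R=y+\rho_j(x-c_i).
\]
Thus $y_i=\av y_i$ and $E_i=\|\av R_i\|^2+(K\lambda_j)^2\av{\|x-b_i\|^2}_i$.

\emph{Step 1: one stage.} We have $2y^\top(y-R)\ge\|y\|^2-\|R\|^2$ and $y-R=\rho_j(c_i-x)$. By Jensen's inequality and \eqref{eq:resid} for the child,
\[
2\av{y^\top(c_i-x)}_i\ge\frac{\|y_i\|^2-2E_i-2Y_i}{\rho_j}.
\]
Next, write $y=(\nabla F_j(x)-w)-(w_i-w)-(z-w_i)$, and take the inner product with $x-s_j$. For the first term use strong convexity, and for the second use Young's inequality. In the third, $s_j$ can be replaced by $b_i$ because $\av{z-w_i}_i=0$, so its average is at most $\sqrt{V_iE_i}/\rho_j$ in absolute value. This gives
\[
2\av{y^\top(x-s_j)}_i\ge\lambda_j\av{\|x-s_j\|^2}_i-\frac{\|w_i-w\|^2}{\lambda_j}-\frac{V_i+E_i}{\rho_j}.
\]
The sum of the two left-hand sides is $2y_i^\top(c_i-s_j)$. Expanding the square in $c_{i+1}=c_i-y_i/\rho_j$, we obtain
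\[
\rho_j\|c_{i+1}-s_j\|^2+\lambda_j\av{\|x-s_j\|^2}_i\le\rho_j\|c_i-s_j\|^2+\frac{\|w_i-w\|^2}{\lambda_j}+\frac{3(V_i+E_i+Y_i)}{\rho_j}.
\]
Multiply by $\lambda_j/T$ and sum over $i$. As $K/2\le\rho_j/\lambda_j\le K$ and $T=K^3$,
\begin{equation}\label{eq:stage}
\lambda_j^2\av{\|x-s_j\|^2}_{[j]}+\frac{\rho_j\lambda_j}T\|c_{T+1}-s_j\|^2\le P_j,
\end{equation}
where
\[
P_j=\frac1T\sum_{i=1}^T\Big(\|w_i-w\|^2+\frac6K(V_i+E_i+Y_i)\Big)+\frac{\Delta_j}{K^2}.
\]

\emph{Step 2: the chain of stages.} Let $P=\sum_jP_j$. By \eqref{eq:stage} and Jensen's inequality, $\lambda_j^2\|u_{j+1}-s_j\|^2\le P_j$. Apply Lemma~\ref{lem:prox} to $F(x)-w^\top x$, with $\gamma=\gamma_{j+1}\le2\lambda_j$, $u=u_{j+1}$ and $s=s_j$. It gives $\|G_{j+1}\|^2\le\|G_j\|^2+4P_j$, and hence $\|G_j\|^2\le4P$ for all $j$. For $j\ge1$ we have $\gamma_j\ge\lambda_j/2$, so $\Delta_j\le4\|G_j\|^2\le16P$. Therefore
\[
P\le pv+\frac{6p}K(V'+E'+Y')+\frac{D+16pP}{K^2}.
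\]
Since $K\ge6p$, the last multiple of $P$ is at most $P/2$. We conclude that, for all $j$,
\begin{equation}\label{eq:chain}
P\le12S,\qquad\|G_j\|^2\lesssim S,\qquad\Delta_j/K\lesssim S .
\end{equation}

\emph{Step 3: the bound on $E$.} Strong convexity gives $\lambda\|s_j-x_w\|\le\|G_j\|$. With \eqref{eq:stage} and \eqref{eq:chain}, this yields $\lambda^2\av{\|x-x_w\|^2}_{[j]}\lesssim S$. The updates of $c_i$ telescope, so
\[
\av{\nabla F(x)-z}_{[j]}=\frac1T\sum_iy_i-\gamma_j(u_{j+1}-u_j)=\frac{\rho_j}T(c_1-c_{T+1})+G_j-\gamma_j(u_{j+1}-s_j).
\]
Each of the vectors $\frac{\rho_j}T(c_1-s_j)$, $\frac{\rho_j}T(c_{T+1}-s_j)$ and $\gamma_j(u_{j+1}-s_j)$ has squared norm at most $P_j$, by \eqref{eq:stage} and the definition of $P_j$. Averaging over $j$ gives $E\lesssim S$.

\emph{Step 4: the bounds on $D'$ and $Y$.} Consider the Moreau envelope
\[
\Phi_j(c')=\min_x\Big\{F_j(x)-w^\top x+\frac{\rho_j}2\|x-c'\|^2\Big\}.
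\]
It is convex and $\rho_j$-smooth, with minimizer $s_j$. Moreover, $\nabla\Phi_j(c_i)=\rho_j(c_i-a_i)$, where $a_i$ is the point at which the gradient of the $i$-th child's objective equals $w$. Strong convexity of that objective gives $K\lambda_j\|a_i-b_i\|\le\|w_i-w\|$. From the identity
\[
y_i-\nabla\Phi_j(c_i)=\av R_i+\rho_j(b_i-\av x_i)+\rho_j(a_i-b_i)
\]
we get $\|y_i-\nabla\Phi_j(c_i)\|^2\le3E_i+3\|w_i-w\|^2$. Thus the $c_i$ follow inexact gradient descent on $\Phi_j$. Apply Lemma~\ref{lem:gd}, in which the initial term is at most $\Delta_j/K\lesssim S$. Averaged over all children of the call, both $\|\nabla\Phi_j(c_i)\|^2$ and $\|y_i\|^2$ are at most $C(E'+S)$. Since
\[
D_i=(K\lambda_j)^2\|c_i-b_i\|^2\le8\|\nabla\Phi_j(c_i)\|^2+2\|w_i-w\|^2,
\]
it follows that $D'\lesssim E'+S$.

Finally, $Y-Y'$ is the variance, over the children, of $\av{\nabla f(x)-z}_i$. Up to a vector common to all children of the call, this mean equals
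\[
y_i+G_j-\gamma_j(\av x_i-s_j)-(\lambda-\mu)(\av x_i-x_w).
\]
The first term has mean square at most $C(E'+S)$, as just shown. The other three have mean square at most $CS$, by \eqref{eq:stage}, \eqref{eq:chain} and Step~3. Hence $Y-Y'\lesssim E'+S$, which proves \eqref{eq:call}.
\end{proof}

\subsection{Unwinding the recursion}

Fix $C_1=2C_0^2$. Put $Q=Y+C_0E$ and $Q'=Y'+C_0E'$. We show by induction that a call with at most $h$ generations below it satisfies
\begin{equation}\label{eq:ind}
Q\le A_hV+\tfrac12D,\qquad A_h=C_1p\,(1+2/m)^h .
\end{equation}
For a terminal call, $Q\le C_0^2(V+D/T)$, which suffices. For a nonterminal call, \eqref{eq:call} gives $Q+D'\le Q'+C_1S$. Since $C_1p/K\le1/m$ and $E'+Y'\le Q'$,
\[
Q+D'\le\Big(1+\frac1m\Big)Q'+C_1pv+\frac{V'+D}m .
\]
Insert $Q'\le A_{h-1}V'+\frac12D'$. The resulting multiple of $D'$ is absorbed by the left-hand side, and we get $Q\le A_h(V'+v)+D/m$. As $V'+v=V$, this is \eqref{eq:ind}.

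For the top call we have $A_m\lesssim p$ and $D\le2\mu^2\|c-x^\star\|^2+2\|w\|^2$. Together with \eqref{eq:resid}, this gives
\begin{equation}\label{eq:root}
\av{\|\nabla f(x)\|^2}\le4Q+2\av{\|z\|^2}\lesssim p\,\av{\|z\|^2}+\mu^2\|c-x^\star\|^2 .
\end{equation}

It remains to show that a small number of queries carry half of the weight. Draw a query according to the weights, and let $\tau$ be the number of nonterminal calls that contain it. The stage indices $j$ along its path are independent and uniform on $\{0,\dots,p-1\}$. Each step multiplies $\lambda$ by $K2^j\ge2^{j+1}$, and the path ends once $\lambda\ge L$. So the sum of $j+1$ along the path is at most $m+p\le2m$. By Wald's identity, $\EE\tau\le4m/p$. By Markov's inequality, the queries with $\tau\le\tau_0:=\lfloor8m/p\rfloor$ carry at least half of the weight.

A query at depth $\tau$ has weight $T^{-1}(pT)^{-\tau}$. List each query with $\tau\le\tau_0$ exactly $(pT)^{\tau_0-\tau}$ times. The list has at most $T(pT)^{\tau_0}$ entries, and the mean of $\|\nabla f\|^2$ over it is at most $2\av{\|\nabla f(x)\|^2}$. Repeating some entries once more makes the length a power of two, and at most doubles the length and the mean. Since $\log(pT)\lesssim\log m$, the lemma follows from \eqref{eq:root}.\qed

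\section{Conclusions}\label{sec:concl}

We studied how close the rate function of a stochastic first-order method can come to that of empirical risk minimization on smooth, strongly convex costs. In dimension at least $\log\kappa$, the optimal loss is $(\log\kappa)^{2/3+o(1)}$, compared with at least $\kappa/2$ for SGD with the classical step-sizes. The same factor governs the cost of making the gradient small with high confidence. The powers of $\log\log\kappa$ in our two bounds differ, and we do not determine the optimal loss when the dimension is much smaller than $\log\kappa$. Our method is designed for the limit $k\to\infty$, and we make no claim about its performance at moderate budgets.

\appendix
\section*{Appendix A.}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
Smoothness gives $\Phi(c_{i+1})\le\Phi(c_i)-(\|\nabla\Phi(c_i)\|^2-\|\zeta_i\|^2)/(2\rho)$. Sum over $i$ and use $\Phi(c_1)-\Phi(s)\le\frac\rho2\|c_1-s\|^2$.
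\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
Put $G=\nabla\Phi(s)$, $G'=\nabla\Phi(s')=\gamma(u-s')$ and $\xi=\gamma(u-s)$. Then $\gamma(s'-s)=\xi-G'$, so monotonicity of $\nabla\Phi$ gives $(G'-G)^\top(G'-\xi)\le0$. Hence $G'$ lies in the ball whose diameter is the segment from $G$ to $\xi$. By the parallelogram law,
\[
\|G'\|\le\tfrac12\|G+\xi\|+\tfrac12\|G-\xi\|\le(\|G\|^2+\|\xi\|^2)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
For part 1, fix $x\in B$ and let $\tilde f(y)=f(y)-\nabla f(x)^\top y$. This function obeys Assumption~\ref{ass:f} and is minimized at $x$, so $\PP_{\tilde f}(X_k\in B)\to1$. Its gradient differs from that of $f$ by a constant vector, so the relative entropy of $\PP_{\tilde f}$ with respect to $\PP_f$ is $kJ_f(x)$. The data processing inequality gives
\[
kJ_f(x)\ge\PP_{\tilde f}(X_k\in B)\log\frac1{\PP_f(X_k\in B)}-\log2,
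\]
and part 1 follows. For part 2, the empirical minimizer is $(\nabla f)^{-1}(\frac1k\sum_tZ_t)$, and $\nabla f$ is a homeomorphism of $\R^d$. The claim follows from Cram\'er's theorem and the contraction principle \citep{DZ}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Let $\QQ$ be the law of the run when the answers are $\theta_t-Z_t$, with Gaussian $Z_t$. Let $\mathcal E_f$ be the event that \eqref{eq:game} holds for $f$ with $\hat x=X_k$. These events cover the sample space, so $\QQ(\mathcal E_f)\ge1/|\mathcal G|$ for some $f$. With $\delta_t=\nabla f(x_t)-\theta_t$,
\[
\frac{d\QQ}{d\PP_f}=W\exp\Big(\sum_t\frac{\|\delta_t\|^2}{\sigma^2}\Big),\qquad W=\exp\Big(\sum_t\frac{\delta_t^\top Z_t}{\sigma^2}-\sum_t\frac{\|\delta_t\|^2}{2\sigma^2}\Big).
\]
Since $\delta_t$ is determined before $Z_t$ is drawn, $\EE_{\QQ}W=1$. By the Cauchy--Schwarz inequality,
\[
\QQ(\mathcal E_f)^2\le\PP_f(\mathcal E_f)\,\EE_{\QQ}\Big[1_{\mathcal E_f}\frac{d\QQ}{d\PP_f}\Big]\le\PP_f(\mathcal E_f)\,e^{kb/\sigma^2}.
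\]
On $\mathcal E_f$ we have $\|\nabla f(X_k)\|\ge\epsilon$, which proves the lemma.
\end{proof}

\section*{Appendix B.}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
In round $h=0,\dots,H-1$, query each of the $N/2^h$ remaining entries with weight $2^h/(NH)$, and keep the half whose answers have the smallest norms. Let $a_h$ be the root mean square of $\|\nabla f\|$ over the entries that remain after $h$ rounds, and let $b_h$ be the root mean square of $\|z\|$ in round $h$. The answers in round $h$ have root mean square at most $a_h+b_h$, and so do those of the kept half. The errors on the kept half have root mean square at most $\sqrt2\,b_h$. Hence $a_{h+1}\le a_h+(1+\sqrt2)b_h$. As $\av{\|z\|^2}=\frac1H\sum_hb_h^2$, we get $a_H\le a_0+(1+\sqrt2)H\av{\|z\|^2}^{1/2}$. Squaring gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The method runs three weighted procedures in turn.
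\begin{enumerate}
\item Make $T_0=\lfloor\sqrt k\rfloor$ equally weighted queries along gradient descent with step-size $1/L$, started at $0$. Let $c$ be the average of the queried points.
\item Run the procedure of Lemma~\ref{lem:list} from $c$, with $p=\lceil(m\log m)^{2/3}\rceil\in[2,m]$.
\item Apply Lemma~\ref{lem:select} to the resulting list, and return the selected entry as $X_k$.
\end{enumerate}
A query $\iota$ of weight $\omega_\iota$ is answered by the mean of $n_\iota=\lfloor\omega_\iota k/3\rfloor$ oracle calls at the same point, so the budget is respected. For all large $k$, every $n_\iota$ is at least $\omega_\iota k/6$; for smaller $k$, return $0$. Let $z_\iota$ be the mean noise of the batch, and put $\Xi=\sum_\iota n_\iota\|z_\iota\|^2$, with the sum over all three procedures. Each procedure then has $\av{\|z\|^2}\le6\,\Xi/k$.

By Jensen's inequality, strong convexity and Lemma~\ref{lem:gd},
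\[
\mu^2\|c-x^\star\|^2\le\frac{6\,\Xi}k+\frac{L^2\|x^\star\|^2}{T_0}.
\]
Our choice of $p$ gives $H^2\lesssim p$. Lemmas~\ref{lem:list} and~\ref{lem:select} therefore imply, for every realization of the noise,
\begin{equation}\label{eq:pathwise}
\|\nabla f(X_k)\|^2\le C_2\Big(\frac{p\,\Xi}k+\frac{L^2\|x^\star\|^2}{T_0}\Big),
\end{equation}
with a universal constant $C_2$.

Conditionally on the history before batch $\iota$, the vector $\zeta=\sqrt{n_\iota}\,z_\iota$ satisfies the bound in Assumption~\ref{ass:noise}. With $g$ an independent standard Gaussian vector, and all expectations conditional on that history,
\[
\EE\,e^{\|\zeta\|^2/(4\sigma^2)}=\EE\,e^{g^\top\zeta/(\sqrt2\sigma)}\le\EE\,e^{\|g\|^2/4}=2^{d/2}.
\]
There are $T_0+T_1$ batches, where $T_1$ does not depend on $k$. Hence $\EE\,e^{\Xi/(4\sigma^2)}\le2^{d(T_0+T_1)/2}$. By \eqref{eq:pathwise} and Markov's inequality, for every $\epsilon\ge0$,
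\[
\frac1k\log\PP\big(\|\nabla f(X_k)\|\ge\epsilon\big)\le-\frac{\epsilon^2}{4C_2p\,\sigma^2}+\frac{L^2\|x^\star\|^2}{4p\,\sigma^2T_0}+\frac{d(T_0+T_1)}{k}.
\]
The last two terms vanish as $k\to\infty$. For a nonempty closed set $B$, take $\epsilon=\inf_B\|\nabla f\|$. This gives \eqref{eq:loss} with $\Gamma=2C_2p\lesssim(m\log m)^{2/3}$.
\end{proof}

\end{document}
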